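# A Short Proof of the Optimal Piecewise-based Mechanism for Bounded Numerical Data under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise-based mechanisms are a standard way to report a bounded number under local differential privacy (LDP). Zheng, Mishra and Hu gave a three-piece mechanism on $[0,1)$ and stated that it is optimal among all piecewise-based mechanisms, for both the absolute and the square error. Their theorem assumes a hypothesis, tested numerically, that three pieces suffice.

This paper determines the optimal mechanism by three elementary inequalities. The proof covers every number of pieces and every error $|y-x|^k$ at once, and it needs no hypothesis, solver or differentiation. For the absolute error it gives their theorem in full, unconditionally. For the square error it proves their hypothesis but shows that their constants are incorrect: for every $\varepsilon>0$, a wider central piece has smaller error at every input. We give the correct constants. The first of the three inequalities also settles the circular domain.

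**Keywords:** local differential privacy, piecewise-based mechanism, worst-case error, circular data

## 1 Introduction

Many private measurements lie in a known range, either an interval (the *classical domain*) or a circle (the *circular domain*). Under *local differential privacy*, a user replaces such a measurement with a random report before releasing it. *Piecewise-based mechanisms* [7, 11] draw this report from a step density that is high in one region, determined by the true value, and low elsewhere.

Zheng, Mishra and Hu [13] asked which step densities keep the report closest to the true value. They introduced the *generalized piecewise-based mechanism* (GPM), which may have any number of pieces. Their main theorem [13, Theorem 3.7] names an optimal GPM on $[0,1)$, under the hypothesis that the optimum has three pieces. Their argument first fixes the number of pieces, then locates the worst input, and finally solves two calculus problems. We know of no other proof of the theorem, and of no earlier proof of the hypothesis.

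The pieces can in fact be ignored. The only property of a competing GPM that matters is that its densities lie between $q$ and $e^\varepsilon q$ for some $q>0$. After the right constant is subtracted from the loss, the resulting lower bound is $q$ times zero, so there is nothing left to optimize. This device is classical in robust Bayesian analysis [3]. Table 1 compares the two proofs. Our contributions are the following.

- *(Short proof)* We find the optimal GPM for every error $|y-x|^k$, $k>0$, by a self-contained three-step argument. The three-piece hypothesis is a consequence.
- *(Closed forms)* For $k=1$ we recover exactly the mechanism of [13]. For $k=2$ the statement in [13] is false, so we refute it and prove the corrected statement.
- *(Circular domain)* The same argument gives the optimal mechanism on the circle, where the restriction to piecewise densities can be dropped.

**Table 1: The two proofs for the classical domain.**

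| Task | Zheng, Mishra and Hu [13] | This paper |
|---|---|---|
| Number of pieces | Assumed; tested with a solver | No separate step |
| Optimal levels | Elimination and differentiation | Inequality (6) |
| Worst input | Second derivatives in three cases; Bauer's principle | Inequality (7) |
| Optimal boundaries | A second calculus problem | Inequality (8) |

**Structure.** Section 2 states the problem and the theorem of [13]. Section 3 contains the complete proof and the closed forms. Section 4 treats the circle, and Section 5 looks beyond piecewise densities.

## 2 Preliminaries

This section recalls the model and the notion of optimality from [13]. Throughout, $\varepsilon>0$ and $E=e^\varepsilon$. (At $\varepsilon=0$, every GPM is uniform.)

### 2.1 Problem Formulation

A mechanism $\mathcal M:[0,1)\to[0,1)$ reports, on input $x$, a sample from a density $f_x$. For a fixed exponent $k>0$, its error at $x$ is

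$$Err(x,\mathcal M)=\int_0^1|y-x|^k f_x(y)\,dy .$$

The absolute error is $k=1$ and the square error is $k=2$. Working on $[0,1)$ loses nothing: the affine map onto $[a,b)$ preserves density ratios and multiplies every error by $(b-a)^k$.

### 2.2 Local Differential Privacy

**Definition 2.1.** A mechanism satisfies $\varepsilon$-LDP if $f_x(y)\le E f_{x'}(y)$ for all inputs $x,x'$ and all outputs $y$.

### 2.3 Piecewise-based Mechanisms

**Definition 2.2** ([13, Definition 3.1]). An $m$-GPM has *levels* $p_1,\dots,p_m>0$ that do not depend on $x$ and satisfy $p_i\le Ep_j$ for all $i,j$. For each $x$, the output domain is cut into $m$ consecutive intervals, possibly empty, and $f_x=p_i$ on the $i$-th one. A GPM is an $m$-GPM for some $m$.

If $q$ is the lowest level of a GPM, then

$$q\le f_x(y)\le Eq\qquad\text{for all }x,y. \tag{1}$$

In particular, every GPM satisfies $\varepsilon$-LDP.

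**Conditions for optimality.** In [13], an optimal GPM must solve two problems. The first chooses the levels:

$$\text{minimize }\ \sup_x Err(x,\mathcal M)\ \text{ over all GPMs }\mathcal M. \tag{2}$$

The second chooses the boundaries:

$$\text{for each }x,\text{ minimize }\ Err(x,\mathcal M)\ \text{ with these levels fixed.} \tag{3}$$

The candidates for the optimum form a one-parameter family of $3$-GPMs.

**Definition 2.3.** For a width $s\in(0,1)$, let

$$I_x=\begin{cases}[0,\,s)&\text{if }x<s/2,\\ [x-s/2,\ x+s/2)&\text{if }s/2\le x<1-s/2,\\ [1-s,\,1)&\text{otherwise.}\end{cases}$$

The *window mechanism* $\mathcal W_s$ has densities

$$g_x=q_s\bigl(1+(E-1)\mathbf 1_{I_x}\bigr),\qquad q_s=\frac1{1+(E-1)s}.$$

The window $I_x$ consists of the outputs nearest to $x$. Up to endpoints,

$$I_x=\{y\in[0,1):|y-x|<\rho_x\},\qquad \rho_x=\max\{s/2,\ s-x,\ s-(1-x)\}. \tag{4}$$

**The theorem of Zheng, Mishra and Hu.** Hypothesis 3.1 of [13] says that, for $k=1$ and $k=2$, the optimal GPM is a $3$-GPM. Assuming this, Theorem 3.7 of [13] asserts that $\mathcal W_{2C}$ is optimal for both exponents, where

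$$2C=\frac{e^{\varepsilon/2}-1}{e^\varepsilon-1}=\frac1{1+\sqrt E}.$$

The two levels of this mechanism are $e^{\varepsilon/2}$ and $e^{-\varepsilon/2}$.

## 3 Optimal GPM for Classical Domain

This section proves optimality for every exponent, and then specializes to $k=1$ and $k=2$.

### 3.1 Optimality in Three Inequalities

Let $s_k$ be the width $s\in(0,1)$ that satisfies the *balance equation*

$$E\int_0^s(s^k-y^k)\,dy=\int_s^1(y^k-s^k)\,dy. \tag{5}$$

It exists and is unique. Indeed, both sides are continuous, and as $s$ goes from $0$ to $1$, the left side increases from $0$ while the right side decreases to $0$.

**Theorem 3.1.** *Let $k>0$, $s=s_k$ and $\mathcal W=\mathcal W_s$. Let $\mathcal M$ be a GPM with any number of pieces and with lowest level $q$.*

1. *$\sup_x Err(x,\mathcal M)\ \ge\ s^k\ =\ \sup_x Err(x,\mathcal W)$, and equality implies $q=q_s$.*
2. *If $q=q_s$, then $Err(x,\mathcal M)\ge Err(x,\mathcal W)$ for every $x$, with equality only if $f_x=g_x$ almost everywhere.*

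**Proof.** *Step 1: no GPM has error below $s^k$ at $x=0$.* Since $f_0$ integrates to $1$, (1) and (5) give

$$Err(0,\mathcal M)-s^k=\int_0^1(y^k-s^k)f_0(y)\,dy\ \ge\ q\int_s^1(y^k-s^k)\,dy-Eq\int_0^s(s^k-y^k)\,dy=0. \tag{6}$$

Equality holds exactly when $f_0=Eq$ on $[0,s)$ and $f_0=q$ on $[s,1)$, almost everywhere. This is true of $\mathcal W$. For any $\mathcal M$, it forces $q=q_s$ by normalization.

*Step 2: the error of $\mathcal W$ is largest at $x=0$.* If $x$ cuts an interval into parts of lengths $a$ and $b$, then the integral of $|y-x|^k$ over that interval is $\int_0^a t^k dt+\int_0^b t^k dt\le\int_0^{a+b}t^k dt$. Applying this to $[0,1)$ and to $I_x$ gives

$$Err(x,\mathcal W)\le q_s\Bigl(\int_0^1t^k dt+(E-1)\int_0^s t^k dt\Bigr)=Err(0,\mathcal W)=s^k. \tag{7}$$

Steps 1 and 2 prove part 1.

*Step 3: the window is best at every $x$.* If $q=q_s$, then (1) gives $f_x\le g_x$ on $I_x$ and $f_x\ge g_x$ off $I_x$. Both densities integrate to $1$, so

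$$Err(x,\mathcal M)-Err(x,\mathcal W)=\int_0^1\bigl(|y-x|^k-\rho_x^k\bigr)\bigl(f_x(y)-g_x(y)\bigr)\,dy\ \ge\ 0, \tag{8}$$

because by (4) the two factors never have opposite signs. The first factor has at most two zeros, so equality forces $f_x=g_x$ almost everywhere. ∎

By part 1, $\mathcal W$ solves problem (2), and by part 2 it solves problem (3). Together, the two parts show that $\mathcal W$ is at least as accurate as any other solution of (2) at every input, and strictly more accurate at each input where their output distributions differ. Since $\mathcal W$ is a $3$-GPM, **Hypothesis 3.1 of [13] is true.**

### 3.2 Closed Form for Absolute Error

**Corollary 3.2.** *Under the absolute error, the mechanism $\mathcal W_{2C}$ of [13, Theorem 3.7] is optimal among all GPMs. Its worst-case error is $1/(1+e^{\varepsilon/2})$.*

**Proof.** For $k=1$, the integrals in (5) are areas of triangles, and the equation reads $Es^2=(1-s)^2$. Hence $s_1=1/(1+\sqrt E)=2C$. ∎

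### 3.3 Closed Form for Square Error

**Corollary 3.3.** *Under the square error, the optimal GPM is $\mathcal W_{s_2}$, where $s_2$ is the positive root of*

$$2(E-1)s^3+3s^2=1. \tag{9}$$

*Its worst-case error is $s_2^2$. For every $\varepsilon>0$ we have $s_2>2C$, and $\mathcal W_{2C}$ is not optimal.*

**Proof.** For $k=2$, equation (5) reads $\frac23Es^3=\frac13-s^2+\frac23s^3$, which is (9). The left side of (9) is increasing for $s>0$. Since $(E-1)s_1^2=1-2s_1$, its value at $s_1=2C$ is $1-(1-s_1)^2<1$. Hence $s_1<s_2$ and $q_{s_1}\ne q_{s_2}$. By part 1 of Theorem 3.1, $\mathcal W_{s_1}$ does not solve (2). ∎

With $n=1/s$, equation (9) becomes $n^3-3n=2(E-1)$. The triple-angle formulas then give

$$\frac1{s_2}=\begin{cases}2\cos\bigl(\tfrac13\arccos(E-1)\bigr)&\text{if }E\le2,\\[2pt] 2\cosh\bigl(\tfrac13\operatorname{arcosh}(E-1)\bigr)&\text{if }E\ge2.\end{cases}$$

**Example 3.4.** The inequality in (7) holds for every width, so the worst-case square error of $\mathcal W_s$ is $q_s\bigl(1+(E-1)s^3\bigr)/3$. Take $E=100$. The width in [13] is $1/11$, with error $13/363\approx0.0358$. The optimal width is $1/6$, with error $1/36\approx0.0278$.

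The proof in [13, Appendix A.4] carries out the computation only for the absolute error and describes the square error as similar. One part of the square-error claim does hold. Step 3 works for every width, so the boundaries in [13] are the best ones for the levels $e^{\pm\varepsilon/2}$. It is the levels that must change.

**MSE analysis.** The worst-case mean square error (MSE) of $\mathcal W_{2C}$ exceeds $E^{-1/2}/3$, whereas (9) gives $s_2^2<(2E-2)^{-2/3}$. Their ratio is therefore unbounded as $\varepsilon\to\infty$. The next theorem shows that no choice of input, or of a prior on inputs, restores the optimality of $\mathcal W_{2C}$. Nothing else in this paper depends on it.

**Theorem 3.5.** *Under the square error, $Err(x,\mathcal W_{s_2})<Err(x,\mathcal W_{2C})$ for every $\varepsilon>0$ and every $x\in[0,1)$.*

**Proof.** (Sketch) Widening the window from $2C$ to $s_2$ adds weight only to outputs whose loss is below the final average, so it lowers the average. The complete proof is in Appendix A.1. ∎

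## 4 Optimal GPM for Circular Domain

On the circle $[0,2\pi)$, the pieces of a GPM are arcs, and the loss is $d(x,y)^k$, where

$$d(x,y)=\min\{|y-x|,\ 2\pi-|y-x|\}$$

is the length of the shorter arc. Let $\mathcal W_s^\circ$ have density $Eq_s/(2\pi)$ where $d(x,y)<\pi s$, and density $q_s/(2\pi)$ elsewhere. Here only Step 1 is needed.

**Theorem 4.1.** *Let $k>0$ and $s=s_k$. Every GPM $\mathcal M$ on the circle satisfies $Err(x,\mathcal M)\ge(\pi s)^k$ at every $x$. Equality holds if and only if $\mathcal M(x)$ and $\mathcal W_s^\circ(x)$ have the same distribution.*

**Proof.** The normalized distance $d(x,\mathcal M(x))/\pi$ has density

$$h(t)=\pi\bigl(f_x(x+\pi t)+f_x(x-\pi t)\bigr),\qquad t\in[0,1),$$

with arguments taken modulo $2\pi$. By (1), $2\pi q\le h\le 2\pi Eq$. Inequality (6), with $h$ in place of $f_0$ and $2\pi q$ in place of $q$, gives $\int_0^1t^kh(t)\,dt\ge s^k$.

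Equality requires both values of $f_x$ in $h(t)$ to be $Eq$ for almost every $t<s$, and $q$ for almost every $t>s$. After normalization, this is the density of $\mathcal W_s^\circ(x)$. Conversely, that density has $h=g_0$ and so attains the bound. ∎

For $k=1$, the high level is $e^{\varepsilon/2}/(2\pi)$ and the arc has half-length $\pi/(1+e^{\varepsilon/2})$. This is the mechanism of [13, Theorem 4.2], now optimal without the hypothesis. For $k=2$, the half-length in that theorem must be replaced by $\pi s_2$, and the high level by $Eq_{s_2}/(2\pi)$.

## 5 Discussion and Extension

*Beyond step densities.* Theorem 3.1 uses only (1), so it applies to any family of densities confined to a band $[q,Eq]$. It does not extend to all LDP mechanisms on the interval. For example, if $E<2$ then $s_2>1/2$ by (9), and the constant report $1/2$ has worst-case MSE $1/4<s_2^2$.

*All LDP mechanisms on the circle.* On the circle, the privacy constraint itself supplies the band.

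**Theorem 5.1.** *Let $\mathcal M$ be a mechanism from the circle to itself. Suppose that its densities $f_x(y)$, taken with respect to any $\sigma$-finite measure, are jointly measurable and satisfy Definition 2.1. Then $\sup_x Err(x,\mathcal M)\ge(\pi s_k)^k$.*

**Proof.** Let $X$ be uniform and $Y=\mathcal M(X)$. Given $Y=y$, the density of $X$ is proportional to $x\mapsto f_x(y)$. By Definition 2.1, it lies between its infimum and $E$ times its infimum. Since $d$ is symmetric, the proof of Theorem 4.1 applies to this density with center $y$, and gives $\mathbb E[d(X,Y)^k\mid Y=y]\ge(\pi s_k)^k$. Averaging over $y$ bounds the mean error from below, and hence also the worst-case error. ∎

*Unbiased mechanisms.* Like [13, Theorem 3.7], our results concern reports that stay in the input domain, with no unbiasedness constraint. We make no claim about the separate result in [13, Section 5] on unbiased mechanisms with an enlarged output domain.

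## 6 Related Work

*Numerical data collection under LDP.* Wang et al. [11] introduced the piecewise mechanism for mean estimation, and Zhao et al. [12] optimized its parameters within the three-piece form. Li et al. [7] showed that a square wave is best among wave-shaped mechanisms under a Wasserstein criterion. The closest work is [13]. The GPM class, the two optimization problems, the window mechanisms on both domains, the absolute-error constants and the idea that an endpoint is the worst input all come from there.

*Optimality of private mechanisms.* Likelihoods with two values in ratio $e^\varepsilon$ are optimal in many problems on finite alphabets [6, 9] and in unbiased mean estimation on spheres [1]. For additive noise on the real line, Geng and Viswanath [4] found that the best step width depends on the loss. The width $1/(1+e^{\varepsilon/2})$ for the absolute error and the rate $e^{-2\varepsilon/3}$ for the square error already appear in their work. Kadam et al. [5] study optimal modular noise for discrete queries. Park, Yoon and Lee [10] solve the unbiased problem on an interval for small $\varepsilon$. Their dual bound also weights the negative part of a shifted loss by $e^\varepsilon$, one output at a time, as in our Theorem 5.1.

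*Origins of the inequalities.* Step 1 is an instance of the method of DeRobertis and Hartigan [3] for bounding an expectation over an interval of measures. Equivalently, $s_k^k$ is the expectile at level $1/(1+E)$ of $U^k$, for $U$ uniform on $[0,1)$, and (6) is the easy direction of the dual representation of expectiles [2]. Step 3 is the usual proof of the Neyman–Pearson lemma, or of the bathtub principle [8, Theorem 1.14]. Both are proved in full above. What this paper adds is the observation that these two inequalities, joined by (7), solve the whole GPM problem.

## 7 Conclusions

For every error $|y-x|^k$, the optimal piecewise-based mechanism on $[0,1)$ is a window mechanism. Its width $s_k$ solves one balance equation, and its worst-case error is $s_k^k$. Three inequalities prove this for all numbers of pieces at once. They establish the hypothesis of Zheng, Mishra and Hu, prove their theorem for the absolute error, and correct it for the square error.

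## References

[1] H. Asi, V. Feldman and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 1046–1056, 2022.

[2] F. Bellini, B. Klar, A. Müller and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics* 54, 41–48, 2014.

[3] L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics* 9(2), 235–244, 1981.

[4] Q. Geng and P. Viswanath. The optimal mechanism in differential privacy. *ISIT*, 2014. arXiv:1212.1186.

[5] S. Kadam, A. Scaglione, N. Ravi, S. Peisert, B. Lunghino and A. Shumavon. Optimum noise mechanism for differentially private queries in discrete finite sets. arXiv:2111.11661.

[6] P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research* 17(17), 1–51, 2016.

[7] Z. Li, T. Wang, M. Lopuhaä-Zwakenberg, N. Li and B. Škorić. Estimating numerical distributions under local differential privacy. *SIGMOD*, 2020. arXiv:1912.01051.

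[8] E. H. Lieb and M. Loss. *Analysis*, second edition. American Mathematical Society, 2001.

[9] S.-H. Nam, H.-Y. Park and S.-H. Lee. Optimal privacy-utility trade-offs in LDP: functional and geometric perspectives. arXiv:2605.02319.

[10] H.-Y. Park, S.-M. Yoon and S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

[11] N. Wang, X. Xiao, Y. Yang, J. Zhao, S. C. Hui, H. Shin, J. Shin and G. Yu. Collecting and analyzing multidimensional data with local differential privacy. *ICDE*, 638–649, 2019.

[12] Y. Zhao, J. Zhao, M. Yang, T. Wang, N. Wang, L. Lyu, D. Niyato and K.-Y. Lam. Local differential privacy based federated learning for the Internet of Things. arXiv:2004.08856.

[13] Y. Zheng, S. Mishra and Y. Hu. Optimal piecewise-based mechanism for collecting bounded numerical data under local differential privacy. *Proceedings on Privacy Enhancing Technologies* 2025(4), 146–165. arXiv:2505.15483.

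## A Proofs

### A.1 Proof of Theorem 3.5

Write $s=s_2$ and $w=2C$, so that $w<s$. Fix $x$, let $Y=\mathcal W_s(x)$, and put $\lambda=\mathbb E(Y-x)^2$. Let $\rho_x$ be the radius (4) for the width $s$. We first show that $\lambda\ge\rho_x^2$, using $Err(0,\mathcal W_s)=s^2$.

**Case (i):** $x<s/2$. Here $Y$ has the same distribution as $\mathcal W_s(0)$. The triangle inequality in $L^2$ gives $\sqrt\lambda\ge\|Y\|_2-x=s-x=\rho_x$.

**Case (ii):** $x\ge1-s/2$. Here $1-Y$ has the same distribution as $\mathcal W_s(0)$, so $\sqrt\lambda\ge\|1-Y\|_2-(1-x)=s-(1-x)=\rho_x$.

**Case (iii):** $s/2\le x<1-s/2$. Since $x^3+(1-x)^3\ge1/4$,

$$\lambda=\frac{q_s}3\Bigl(x^3+(1-x)^3+(E-1)\frac{s^3}4\Bigr)\ge\frac14\,Err(0,\mathcal W_s)=\frac{s^2}4=\rho_x^2 .$$

By (4), the window of width $w$ lies inside the window of width $s$, up to endpoints. Let $J$ be their difference. It has measure $s-w>0$, and $(y-x)^2<\rho_x^2\le\lambda$ almost everywhere on $J$.

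If $g_x$ is the density of $\mathcal W_s(x)$, then $\mathcal W_w(x)$ has density $q_w\bigl(g_x/q_s-(E-1)\mathbf 1_J\bigr)$. The function $(y-x)^2-\lambda$ integrates to zero against $g_x$. Therefore

$$Err(x,\mathcal W_w)-\lambda=q_w(E-1)\int_J\bigl(\lambda-(y-x)^2\bigr)\,dy>0. \qquad ∎$$
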